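\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\va}{\mathbf{a}}
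\newcommand{\vr}{\mathbf{r}}
\newcommand{\vv}{\mathbf{v}}
\DeclareMathOperator{\sign}{sign}

\title{Optimal error exponents for unbiased answers to product workloads under local differential privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how accurately a product workload $\W=\W_1\otimes\dots\otimes\W_k$ of linear queries can be answered without bias under $\epsilon$-local differential privacy. Error is the worst-case second moment of one user's estimate, which exceeds the variance by at most the largest squared column norm of $\W$. For arbitrary factors with at most $b$ columns each and every $\epsilon\ge1$, we show that the optimal error is
\[
\sup_{2\le q\le\infty}\ e^{-2\epsilon/q}\prod_{i=1}^k\pi_q(\W_i)^2
\]
up to a factor $\exp\big(O(\epsilon^{3/4}\log^{1/4}(kb))\big)$, where $\pi_q$ is the $q$-summing norm. This determines the exponent of the error whenever $\epsilon\gg\log(kb)$. Earlier bounds left a gap exponential in $\epsilon$. For fixed $b$, our mechanism runs in time polynomial in $k$, although the domain can have $b^k$ elements. As the number of users tends to infinity, the lower bound extends to biased and interactive protocols, up to a constant and the same additive term. If the factors have full column rank and $\epsilon$ is below an explicit threshold, which is linear in $k$ for identical factors, the formula is tight up to an absolute constant.
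\end{abstract}

\section{Introduction}

Under local differential privacy (LDP), users randomize their own records before anyone else sees them. An analyst who wants the answers to a workload of linear queries must therefore choose the randomizer in advance, and the choice has a large effect on accuracy. McKenna, Maity, Mazumdar and Miklau \cite{mmmm} asked for the best choice for a given workload. They expressed an unbiased mechanism as a factorization of the workload through a private channel, and searched for a good factorization numerically. In their experiments the largest gain over earlier mechanisms came at the largest privacy budget $\epsilon$ they plotted.

Two obstacles remain. The first is that the optimal error is poorly understood at large budgets. For $\epsilon\le1$ it is governed by a Euclidean factorization norm \cite{enu,nt}. For larger $\epsilon$, the error guaranteed by that approach falls like $1/\epsilon$, while the lower bound of \cite{mmmm} falls like $e^{-\epsilon}$. Both behaviors occur, the first for the Euclidean ball \cite{bhowmick,dr} and the second for histograms \cite{yb}. So the Euclidean norm alone cannot predict what a larger budget will buy.

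The second obstacle is dimension. One iteration of the search in \cite{mmmm} takes time cubic in the domain size, which is exponential in the number of attributes. In the central model, this is overcome by writing the workload as a Kronecker product and optimizing each factor separately \cite{hdmm}. The direct analogue fails in the local model, because a Kronecker product of private channels divides the budget among the attributes. For a histogram over $k$ binary attributes at $\epsilon=1$, randomizing each bit with budget $1/k$ gives variance $k^{\Theta(k)}$ per user, while $O(2^k)$ is possible.

In this paper we address both obstacles for product workloads. We replace the single Euclidean norm by a one-parameter family of norms, each of which is multiplicative over the attributes. Every member gives a lower bound on the error. Our main result is that the best of these bounds is attained, up to a factor $e^{o(\epsilon)}$ when $\epsilon\gg\log(kb)$. Here $k$ is the number of attributes and $b$ bounds their sizes.

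\paragraph*{Contributions}
All statements below assume $\epsilon\ge1$ and measure error by the second moment of Definition~\ref{def:error}.
\begin{itemize}
\itemsep0em
\item We give a formula, computed one attribute at a time, for the optimal unbiased error of every product workload. It is tight up to a factor $\exp(O(\epsilon^{3/4}\log^{1/4}(kb)))$ (Section~\ref{sec:formula}).
\item We give a mechanism that meets this guarantee and runs in polynomial time for fixed $b$. Each user switches between factorizations according to how much information their message has revealed so far (Section~\ref{sec:mechanism}).
\item We extend the lower bound to biased, interactive protocols in the limit of many users. We also obtain a constant-factor result for full-rank attributes at moderate budgets, and exact exponents for all $d$-way conjunctions over identical attributes when $d$ and $\epsilon$ are proportional to $k$ (Section~\ref{sec:theory}).
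\item We evaluate the formula for marginals and parities of binary data (Section~\ref{sec:examples}).
\end{itemize}

\section{Background and Problem Setup}

Logarithms are natural, and unmarked norms are Euclidean. Running times count operations on real numbers, including uniform and Gaussian draws.

\subsection{Input Data and Workload}

Each of $N$ users has a type in a domain of size $n$, and the data vector $\x$ counts the users of each type. A workload is a nonzero $p\times n$ matrix $\W$ with columns $\w_u$. The goal is to estimate $\W\x$.

\begin{definition}[Product Workload]
Suppose a type is a tuple $u=(u_1,\dots,u_k)$, where each attribute has at most $b$ values and $b\ge2$. A product workload is a matrix $\W=\W_1\otimes\dots\otimes\W_k$, where $\W_i$ is any workload on attribute $i$. Its columns are $\w_u=\w_{1,u_1}\otimes\dots\otimes\w_{k,u_k}$.
\end{definition}

If the rows of $\W_i$ are weighted predicates, then $\W$ asks for every conjunction of one predicate per attribute. Multidimensional prefix and range queries have this form. The factors may all be different.

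\begin{example}[All Marginals]\label{ex:marginals}
The workload of all marginals on $k$ binary attributes is $\W_0^{\otimes k}$, where $\W_0$ has rows $(1,1)$, $(1,0)$ and $(0,1)$.
\end{example}

\subsection{Local Differential Privacy}

We use the formalism of \cite{mmmm}. An $\epsilon$-LDP \emph{strategy matrix} $\Q$ has probability distributions as columns and satisfies $Q_{o,u}\le e^\epsilon Q_{o,u'}$ for all $o,u,u'$. A \emph{factorization mechanism} is a pair $(\V,\Q)$ with $\W=\V\Q$. A user of type $u$ reports $o$ with probability $Q_{o,u}$, and the analyst adds up the corresponding columns $\vv_o$ of $\V$. The sum is an unbiased estimate of $\W\x$.

\begin{definition}[Error]\label{def:error}
The error of $(\V,\Q)$ is $\max_u\sum_oQ_{o,u}\norm{\vv_o}^2$. We write $S_\epsilon(\W)$ for its infimum over all $\epsilon$-LDP factorization mechanisms, with any number of outputs.
\end{definition}

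A user's variance is the second moment minus $\norm{\w_u}^2$. Hence the least worst-case variance per user lies between $S_\epsilon(\W)-\max_u\norm{\w_u}^2$ and $S_\epsilon(\W)$. The subtracted term is also the standard bound on the sampling variance without privacy.

It is convenient to allow continuous outputs, with densities in place of $Q_{o,u}$. This does not change $S_\epsilon$. Normalization, unbiasedness and error involve finitely many integrals, so Carath\'eodory's theorem gives a finite strategy matrix with the same values.

\begin{problem}[Optimal Factorization of a Product]\label{prob:main}
Given $\W_1,\dots,\W_k$ and $\epsilon$, approximate $S_\epsilon(\W_1\otimes\dots\otimes\W_k)$ and find a mechanism with comparable error, without forming the product.
\end{problem}

\section{The Summing Norm Formula}\label{sec:formula}

We now introduce the norms and state the main theorem. Proofs for this section and the later ones are in Appendix~\ref{sec:proofs}.

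\subsection{A Family of Factorization Norms}

Throughout, $2\le q\le\infty$ and $1/q+1/q'=1$.

\begin{definition}[Summing Norm]
Let $\W=\R\A$, where $\R$ has columns $\vr_o$ and $\A$ has columns $\va_u$. The \emph{cost} of this factorization is
\[
\Big(\sum_o\norm{\vr_o}^q\Big)^{1/q}\cdot\max_u\norm{\va_u}_{q'},
\]
with a maximum over $o$ when $q=\infty$. We write $\pi_q(\W)$ for the infimum of the cost.
\end{definition}

This is the classical $q$-summing norm of the operator $\W^T:\ell_2^p\to\ell_\infty^n$ \cite{pietsch,djt}. The case $q=2$ is the norm minimized by the Gaussian Matrix Mechanism \cite{mm,enu}.

\begin{proposition}[Basic Properties]\label{prop:basic}
The function $\pi_q$ satisfies the triangle inequality and does not increase when rows are deleted. Moreover, $\pi_\infty(\W)=\max_u\norm{\w_u}$ and $\pi_\infty(\W)\le\pi_q(\W)\le n^{1/q}\pi_\infty(\W)$.
\end{proposition}

Lower bounds come from a dual description. For $q<\infty$, a \emph{$q$-certificate} is a finitely supported random pair $(U,\Y)$, consisting of a type and a vector in $\mathbb{R}^p$, such that
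\[
\E|\ip{\z}{\Y}|^q\le\norm{\z}^q\qquad\text{for all }\z\in\mathbb{R}^p .
\]
Its \emph{value} is $\E\ip{\Y}{\w_U}$. The next statement is a form of Pietsch's theorem.

\begin{proposition}[Duality]\label{prop:dual}
For $q<\infty$, $\pi_q(\W)$ is the supremum of the values of $q$-certificates. It is also the cost of a factorization with inner dimension at most $n^2+n+1$.
\end{proposition}

\begin{proposition}[Multiplicativity]\label{prop:mult}
For all workloads $\W,\W'$ and all $2\le q\le\infty$, we have $\pi_q(\W\otimes\W')=\pi_q(\W)\pi_q(\W')$.
\end{proposition}

\subsection{Characterizing the Error}

Each norm limits the rate at which the error can fall with the budget.

\begin{theorem}[Lower Bound]\label{thm:lower}
For every workload $\W$ and every $\epsilon>0$,
\[
S_\epsilon(\W)\ \ge\ \Psi_\epsilon(\W):=\sup_{2\le q\le\infty}e^{-2\epsilon/q}\,\pi_q(\W)^2 .
\]
\end{theorem}

The sum of the singular values of $\W=\R\A$ is at most $\norm{\R}_F\norm{\A}_F$, and hence at most $\sqrt n\,\pi_2(\W)$. So the term $q=2$ already dominates the leading term of the singular value bound in \cite{mmmm}. Example~\ref{ex:marginals2} shows that intermediate values of $q$ can be exponentially stronger than both endpoints. Our main theorem says that, for product workloads, no further obstruction affects the exponent.

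\begin{theorem}[Main Theorem]\label{thm:main}
Let $\W=\W_1\otimes\dots\otimes\W_k$, where each factor has at most $b$ columns, and let $\epsilon\ge1$. Then $\Psi_\epsilon(\W)=\sup_qe^{-2\epsilon/q}\prod_i\pi_q(\W_i)^2$, and
\[
\Psi_\epsilon(\W)\ \le\ S_\epsilon(\W)\ \le\ \exp\!\big(125\,\epsilon^{3/4}\log^{1/4}(2kb)\big)\,\Psi_\epsilon(\W).
\]
A mechanism meeting the upper bound can be constructed in time $(kb)^{O(b^3)}$ plus a polynomial in the size of the factors. Each user then runs in time $\mathrm{poly}(k,b)$, and any one query is answered in time $N\cdot\mathrm{poly}(k,b)$.
\end{theorem}

For any fixed $\eta>0$, the approximation factor is at most $e^{\eta\epsilon}\,\mathrm{poly}(k,b)$. For identical attributes we obtain a limit that depends on one small matrix.

\begin{corollary}[Error Exponent]\label{cor:exponent}
For every workload $\W_0$ and every $\rho>0$,
\[
\lim_{k\to\infty}\frac1k\log S_{\rho k}(\W_0^{\otimes k})=\sup_{2\le q\le\infty}\Big[2\log\pi_q(\W_0)-\frac{2\rho}{q}\Big].
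\]
\end{corollary}

\section{The Feedback Mechanism}\label{sec:mechanism}

We now describe the mechanism behind Theorem~\ref{thm:main}. Rescale so that $\pi_\infty(\W_i)=1$ for all $i$, and put
\[
\Lambda=\log(2kb),\qquad\theta=2/q\in[0,1],\qquad\Gamma_i(\theta)=2\log\pi_{2/\theta}(\W_i).
\]
We call $\theta$ a \emph{mode}. Proposition~\ref{prop:basic} gives $0\le\Gamma_i(\theta)\le\theta\log b$, and Proposition~\ref{prop:mult} gives $\log\Psi_\epsilon(\W)=\sup_\theta[\sum_i\Gamma_i(\theta)-\theta\epsilon]$.

A factorization at mode $\theta$ trades information for accuracy at a fixed exchange rate. It lets a user draw a random symbol so that, if the symbol has log-likelihood ratio $X$ against a public distribution, the resulting estimate has squared length at most about $e^{\Gamma_i(\theta)-\theta X}$. One might hope to use the maximizing mode on every attribute. The difficulty is that the total of the $X$'s depends on the user's type and coins. A total above $\epsilon$ breaks privacy, and a total below $\epsilon$ leaves the estimate too long. These events cannot be discarded, since the estimate must be exactly unbiased.

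We therefore let each user steer. A user who has revealed too much moves to a higher mode, and a user who has revealed too little moves to a lower one. At the highest mode, attributes go into a \emph{pool}, all of which is sent with a single sign.

\subsection{Codebooks and the Pool}

\begin{proposition}[Codebooks]\label{prop:codebook}
For each attribute $i$ and mode $\theta$ there is a number $G_i(\theta)\in[0,\Gamma_i(\theta)+2/k]$ with the following property.
\begin{enumerate}
\item If $\theta<1$, there are a distribution $\nu$ on at most $(b+1)^2$ symbols with $\nu(o)\ge e^{-3\Lambda}$, vectors $\vv_o$ of norm at most $1$, and for each attribute value $u$ a distribution $P_u$ and reals $f_u(o)$, such that
\[
\w_{i,u}=e^{G_i(\theta)/2}\sum_of_u(o)\vv_o,\qquad|f_u(o)|\le P_u(o)^{1-\theta/2}\,\nu(o)^{\theta/2}.
\]
\item If $\theta=1$, then $\W_i=e^{G_i(1)/2}\R_i\A_i$ with inner dimension at most $(b+1)^2$, where $\norm{\R_i}_F=1$ and the columns $\va_{i,u}$ of $\A_i$ have norm at most $1$.
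\end{enumerate}
These objects can be computed in time $(kb)^{O(b^3)}$ plus a polynomial in the size of $\W_i$.
\end{proposition}

\begin{proposition}[Pool]\label{prop:pool}
For any tensor product of at most $k$ Euclidean spaces of dimension at most $(b+1)^2$, there are a random tensor $\T$ and a number $\beta\ge2^{-1/2}$ such that
\[
\E[\T\T^T]=\mathbf I,\qquad\E\big[\sign\ip{\T}{\va}\cdot\T\big]=\beta\va\quad\text{for every unit product vector }\va .
\]
One can sample a description of $\T$, and evaluate $\ip{\T}{\va}$ on a product vector, in time $\mathrm{poly}(k,b)$.
\end{proposition}

\subsection{The Encoder}

The encoder has two parameters, an integer $M\ge1$ and a working budget $E>0$. It uses the modes $\Theta=\{0,1/M,\dots,1\}$ and the step size $h=E/M^2$. Write $G(\theta)=\sum_iG_i(\theta)$.

We first order the attributes so that every interval resembles the whole. The Steinitz lemma \cite{gs} says that vectors of norm at most $1$ summing to zero in a $d$-dimensional normed space can be ordered, in polynomial time, so that all partial sums have norm at most $d$. We apply it to the vectors $(G_i(\theta)-G(\theta)/k)_{\theta\in\Theta}$, whose entries are at most $\log b+2\le3\Lambda$ in absolute value. Partial sums are then bounded by $3(M+1)\Lambda\le6M\Lambda$. So for every interval $I$ of attributes and every $\theta\in\Theta$,
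\begin{equation}\label{eq:steinitz}
\sum_{i\in I}G_i(\theta)\le\frac{|I|}{k}G(\theta)+12M\Lambda .
\end{equation}

Algorithm~\ref{alg:encode} processes the attributes in phases. Each attribute earns an allowance of $E/k$. The variable $D$ tracks spending in excess of the allowance and selects the next mode.

\begin{algorithm}[t]
\caption{Feedback encoder}\label{alg:encode}
\begin{algorithmic}
\State \textbf{Input:} a type $u=(u_1,\dots,u_k)$
\State $D\gets0$, \ $c\gets1$
\While{unprocessed attributes remain} \Comment{one phase}
  \State $\theta\gets\min\{1,\lfloor D/h\rfloor/M\}$, \ $\ell\gets1$, \ $I\gets\emptyset$; toss a fair coin
  \Repeat
    \State add the next attribute $i$ to $I$ and set $\omega_i\gets\theta$
    \If{$\theta<1$} \Comment{use the codebook of $(i,\theta)$}
      \State draw $o_i$ from $P_{u_i}$ if the coin shows heads, and from $\nu$ otherwise
      \State $\ell\gets\ell\cdot P_{u_i}(o_i)/\nu(o_i)$, \ $c\gets c\cdot f_{u_i}(o_i)/\nu(o_i)$
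    \EndIf
  \Until{$\ell\ge e^h$, or $|I|E/k\ge h$, or no attribute remains}
  \State $c\gets2c/(1+\ell)$
  \State $D\gets\max\{0,\ D+\log\max\{1,\ell\}-|I|E/k\}$
\EndWhile
\State $\va\gets\bigotimes_{i:\,\omega_i=1}\va_{i,u_i}$; draw $\T$ for these factors by Proposition~\ref{prop:pool}
\State $c\gets c\cdot\beta^{-1}\norm{\va}\sign\ip{\T}{\va}\cdot\prod_ie^{G_i(\omega_i)/2}$
\State \textbf{return} the message $\tau=(\omega,(o_i)_{i:\,\omega_i<1},\T)$ and the weight $c$
\end{algorithmic}
\end{algorithm}

A message determines the vector
\[
\vv(\tau)=\Big(\bigotimes_{i:\,\omega_i<1}\vv_{o_i}\Big)\otimes\Big(\Big(\bigotimes_{i:\,\omega_i=1}\R_i\Big)\T\Big),
\]
with the tensor factors restored to attribute order.

We compare messages with a \emph{reference distribution} that does not depend on $u$. To sample it, cut the attributes into $6M^2$ possibly empty intervals, using independent uniform cut points in $\{0,\dots,k\}$. Give each interval an independent uniform mode, which defines $\omega$. Then draw each $o_i$ from the distribution $\nu$ of its codebook, and draw $\T$ for the pool.

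\begin{theorem}[Encoder Guarantee]\label{thm:encoder}
Suppose $E\le k\Lambda$ and $h\ge3\Lambda$. For every type $u$:
\begin{enumerate}
\item $\E[c\,\vv(\tau)]=\w_u$.
\item The density of $\tau$ with respect to the reference distribution is at most $e^L$, where $L=E+3E/M+12M^3\Lambda$.
\item Always $|c|\le\sigma$, where $\log\sigma^2=\max_{\theta\in\Theta}[G(\theta)-\theta E]+15E/M+82M^3\Lambda$.
\end{enumerate}
\end{theorem}

\subsection{Privatization}

The encoder is not private by itself, because its density has no lower bound. Mixing with the reference distribution supplies one.

\begin{definition}[Feedback Mechanism]\label{def:mech}
With probability $1/2$, the user runs Algorithm~\ref{alg:encode}, draws a sign $\zeta$ with mean $c/\sigma$, and reports $(\tau,\zeta)$. Otherwise the user reports a reference message and a uniform sign. The analyst decodes a report as $2\sigma\zeta\,\vv(\tau)$.
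\end{definition}

This mechanism is unbiased and $(L+2)$-LDP, and its error is at most $4\sigma^2$. Choosing $M\approx(\epsilon/\Lambda)^{1/4}$ balances the terms $E/M$ and $M^3\Lambda$, which leads to Theorem~\ref{thm:main}. When $\epsilon=O(\Lambda)$ we simply put every attribute in the pool.

\section{Theoretical Results}\label{sec:theory}

We consider three further questions: whether other kinds of protocol can do better, whether the approximation factor can be a constant, and what happens for unions of products.

\subsection{Biased and Interactive Protocols}

In an \emph{interactive protocol}, users speak in an adaptively chosen order, possibly many times. Each message depends on the transcript so far and on the sender's type and coins. We assume there are finitely many possible transcripts, and the estimate is computed from the transcript. The protocol is $\epsilon$-LDP if changing one user's type changes the probability of each transcript by a factor of at most $e^\epsilon$. Let $\mathcal R_N$ be $1/N$ times the least worst-case expected squared error of such a protocol for $\W\x$.

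\begin{theorem}[Lower Bound, All Protocols]\label{thm:all}
For every workload $\W$ and every $\epsilon>0$,
\[
\liminf_{N\to\infty}\mathcal R_N+\pi_\infty(\W)^2\ \ge\ \Psi_\epsilon(\W)/13 .
\]
\end{theorem}

Since $\mathcal R_N\le S_\epsilon(\W)$, Theorem~\ref{thm:main} also describes the unrestricted problem of \cite{mmmm} for product workloads, in the limit of many users and up to the term $\pi_\infty(\W)^2$. We make no claim about biased protocols with few users.

\subsection{Moderate Budgets}

Suppose each $\W_i$ has full column rank and at least two columns. Let $\X_i$ minimize $\mathrm{tr}[\X^{-1}\W_i^T\W_i]$ over positive definite $\X$ with diagonal entries at most $1$. This is the convex program of the Gaussian Matrix Mechanism, and its value is $\pi_2(\W_i)^2$. We show in the appendix that $\X_i^{-1}\W_i^T\W_i\X_i^{-1}=\pi_2(\W_i)^2\,\mathrm{Diag}(\mu_i)$ for a strictly positive probability vector $\mu_i$. Put
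\[
\delta_i=\lambda_{\min}(\X_i)\,\big(1-\max_u\mu_i(u)\big)\in(0,1).
\]

\begin{theorem}[Constant Factor]\label{thm:constant}
Let $\W$ be a product of workloads that each have full column rank and at least two columns. If $1\le\epsilon\le\sum_i\log\frac1{1-\delta_i}$, then
\[
e^{-\epsilon}\pi_2(\W)^2\ \le\ S_\epsilon(\W)\ \le\ 96\,e^{-\epsilon}\pi_2(\W)^2 .
\]
\end{theorem}

In this range the error falls like $e^{-\epsilon}$, as it does for a histogram. If the factors come from a fixed finite list of such workloads, the theorem applies unless $k=O(\epsilon)$. Together with Theorem~\ref{thm:main}, this gives $S_\epsilon=e^{o(\epsilon)}\Psi_\epsilon$ as $\epsilon\to\infty$, uniformly in $k$.

\subsection{Unions of Products}

Suppose $\W$ is obtained by stacking workloads $\W^{(1)},\dots,\W^{(t)}$. Deleting rows cannot increase the error. Conversely, each user can choose one block uniformly at random, and the analyst can scale the estimate by $t$. Therefore
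\begin{equation}\label{eq:stack}
\max_jS_\epsilon(\W^{(j)})\le S_\epsilon(\W)\le t^2\max_jS_\epsilon(\W^{(j)}).
\end{equation}
So Theorem~\ref{thm:main} extends to unions of $t$ products at the price of a factor $t^2$.

Some unions of exponentially many products can also be handled. Given a workload $\W_0$, let $\W^{k,d}$ stack the $\binom kd$ products that use $\W_0$ on $d$ attributes and the all-ones row on the others. This family includes all $d$-way marginals, ranges and parities. Let $\W_0[t]$ be the all-ones row stacked on $t\W_0$.

\begin{theorem}[$d$-Way Conjunctions]\label{thm:dway}
Fix $\W_0$, a rational $\alpha\in(0,1)$ and $\rho>0$. As $k\to\infty$ with $\alpha k$ an integer,
\[
\frac1k\log S_{\rho k}(\W^{k,\alpha k})\ \longrightarrow\ \sup_{2\le q\le\infty}\ \inf_{t>0}\Big[2\log\pi_q(\W_0[t])-2\alpha\log t-\frac{2\rho}q\Big].
\]
\end{theorem}

\section{Benchmark Workloads}\label{sec:examples}

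For symmetric binary attributes, each norm reduces to a one-dimensional minimization.

\begin{proposition}[Binary Attributes]\label{prop:binary}
If $\W_0$ has two columns of equal length and singular values $\lambda_1\ge\lambda_2>0$, then
\[
\pi_q(\W_0)^2=\min_{0<s\le1}\ \frac12\Big(\lambda_1^2+\frac{\lambda_2^2}{s^2}\Big)\Big(\frac{(1+s)^{q'}+(1-s)^{q'}}2\Big)^{2/q'} .
\]
\end{proposition}

\begin{example}[All Marginals]\label{ex:marginals2}
In Example~\ref{ex:marginals} we have $\lambda_1^2=3$ and $\lambda_2^2=1$, so
\[
\pi_2(\W_0)^2=2+\sqrt3,\qquad\pi_4(\W_0)^2\approx2.78,\qquad\pi_\infty(\W_0)^2=2 .
\]
Also $\delta_i=(\sqrt3-1)/2$. For $1\le\epsilon\le0.45k$, Theorem~\ref{thm:constant} gives $S_\epsilon=\Theta((2+\sqrt3)^ke^{-\epsilon})$. For $\epsilon=\rho k$ with any $\rho>0$, Corollary~\ref{cor:exponent} gives the exponent. At $e^\rho=(2+\sqrt3)/2$, the terms $q=2$ and $q=\infty$ both equal $2^k$, while the term $q=4$ exceeds $2.03^k$.
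\end{example}

\begin{example}[$d$-Way Marginals and Parities]
For marginals, $\W_0$ is the $2\times2$ identity, and $\W_0[t]$ has squared singular values $2+t^2$ and $t^2$. For parities, $\W_0=(1,-1)$, and they are $2$ and $2t^2$. In both cases Proposition~\ref{prop:binary} makes the exponent in Theorem~\ref{thm:dway} explicit.
\end{example}

\section{Related Work}

Workload factorization comes from the Matrix Mechanism \cite{mm}, and McKenna et al.\ \cite{hdmm} used product structure to scale it in the central model. In the local model, \cite{mmmm} introduced the class of mechanisms we study, with a numerical method and a singular value bound. Edmonds, Nikolov and Ullman \cite{enu} proved that factorization is nearly optimal among non-interactive protocols for small $\epsilon$. Nikolov and Tang \cite{nt} treated unbiased mechanisms and proved that their Euclidean factorization norms are multiplicative. These results correspond to the endpoint $q=2$.

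At large $\epsilon$, optimal rates or optimal mechanisms are known for particular tasks, notably histograms \cite{yb,pan} and means in the Euclidean ball \cite{bhowmick,dr,aft}. Barnes, Chen and \"Ozg\"ur \cite{bco} showed that the tails of the score control how private Fisher information grows with $\epsilon$, also under interaction. Theorems~\ref{thm:lower} and~\ref{thm:all} follow that idea with a $q$th moment condition. Our main contribution is the matching mechanism. Optimal private channels for other utilities are studied in \cite{kov}, and their computational complexity in \cite{ravi}.

The closest technical precedent is from circuit complexity. Depth-two circuits for Kronecker powers have been improved by \emph{rebalancing}, which chooses the decomposition of each factor according to the imbalance accumulated so far \cite{agp}. Alman and Li \cite{al} proved that a one-parameter family of obstructions to rebalancing is complete. Our encoder is a rebalancing process in this sense, and our formula has the same shape as their duality theorem. In our setting the obstructions are norms that are exactly multiplicative. As a result, the formula involves only single attributes and bounds every mechanism. We also allow different factors, and we must charge the adaptive choices to the privacy budget, because they depend on the user's data.

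Several other ingredients are standard. Proposition~\ref{prop:mult} uses the tensorization argument from hypercontractivity \cite{beckner}. The control rule is a form of Blackwell approachability \cite{blackwell}, analyzed by the quadratic drift of a queue. The pool combines halfspace randomizers \cite{djw} with Gaussian tensor trains \cite{rr}, and Theorem~\ref{thm:constant} adds local hashing \cite{wang}.

\section{Conclusion}

We showed that the summing norms of the attributes determine the exponent of the optimal unbiased error of a product workload when $\epsilon\gg\log(kb)$, and that a mechanism built one attribute at a time attains it. The constants in Theorem~\ref{thm:main} are large, so it is an asymptotic result, and we have not evaluated the mechanism empirically. We leave open whether the factor can always be reduced to $\mathrm{poly}(k,b)$, and what the exponent is for biased protocols when the number of users is small compared with the domain.

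\appendix
\section{Missing Proofs}\label{sec:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:basic}]
Take two factorizations $\R_j\A_j$ with costs $\kappa_j>0$, scaled so that the largest column of each $\A_j$ has $q'$-norm $1$. Let $t_j=\kappa_j/(\kappa_1+\kappa_2)$. Stack the matrices $t_j^{1/q'}\A_j$, and place the matrices $t_j^{-1/q'}\R_j$ side by side. This factors the sum with cost at most $\kappa_1+\kappa_2$. Deleting rows of $\R$ does not increase the cost. By H\"older's inequality, $\norm{\w_u}\le\sum_o|A_{o,u}|\norm{\vr_o}$ is at most the cost of any factorization. Taking $\A=\mathbf I$ gives the remaining bounds.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dual}]
Let $\kappa$ be the supremum of the values. For any certificate and any factorization,
\[
\E\ip{\Y}{\w_U}=\E\sum_oA_{o,U}\ip{\vr_o}{\Y}\le\Big(\E\norm{\va_U}_{q'}^{q'}\Big)^{1/q'}\Big(\sum_o\norm{\vr_o}^q\Big)^{1/q}.
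\]
Hence $\kappa\le\pi_q(\W)$.

For the converse, take finitely many vectors $\y_j$ with $\sum_j|\ip{\z}{\y_j}|^q\le\norm{\z}^q$ for all $\z$. After changing signs, $s_j:=\norm{\W^T\y_j}_\infty=\ip{\y_j}{\w_{u_j}}$ for some type $u_j$. Choose $j$ with probability $\mu_j=s_j^q/\norm{s}_q^q$, and set $(U,\Y)=(u_j,\mu_j^{-1/q}\y_j)$. This is a certificate of value $\norm{s}_q$, so $\norm{s}_q\le\kappa$. By definition, this says that $\W^T$, restricted to the column span of $\W$, has $q$-summing norm at most $\kappa$.

Pietsch's domination theorem \cite[Theorem 2.12]{djt} then gives a random vector $\vv$ in the unit ball of that span with
\[
\norm{\W^T\y}_\infty\le\kappa\,\big(\E|\ip{\vv}{\y}|^q\big)^{1/q}\qquad\text{for all }\y .
\]
By the Hahn--Banach theorem, there are functions $g_u$ with $\w_u=\E[g_u(\vv)\vv]$ and $\E|g_u(\vv)|^{q'}\le\kappa^{q'}$. These are at most $n^2+n$ scalar expectations. By Carath\'eodory's theorem, we may assume that $\vv$ takes at most $n^2+n+1$ values $\vv_o$, with probabilities $\nu_o$. Then $A_{o,u}=\nu_o^{1/q'}g_u(\vv_o)$ and $\vr_o=\nu_o^{1/q}\vv_o$ form a factorization of cost at most $\kappa$.
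\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mult}]
For $q=\infty$, column norms multiply. Let $q<\infty$. Costs multiply under Kronecker products of factorizations, which gives one inequality. For the other, take independent certificates $(U,\Y)$ and $(U',\Y')$. For a matrix $\Z$ with rows $\z_j$, Minkowski's inequality in $L_{q/2}$ gives
\[
\E|\Y^T\Z\Y'|^q\le\E\norm{\Z\Y'}^q\le\Big(\sum_j\big(\E|\ip{\z_j}{\Y'}|^q\big)^{2/q}\Big)^{q/2}\le\norm{\Z}_F^q .
\]
So $((U,U'),\Y\otimes\Y')$ is a certificate, and its value is the product of the two values.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $(\V,\Q)$ have error $S$. The case $q=\infty$ is Jensen's inequality. Otherwise take a $q$-certificate and put $\bar Q_o=\E Q_{o,U}$. Privacy gives $Q_{o,U}\le e^\epsilon\bar Q_o$, so $(\E Q_{o,U}^{q'})^{1/q'}\le e^{\epsilon/q}\bar Q_o$. By H\"older's inequality,
\[
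\E\ip{\Y}{\w_U}=\sum_o\E\big[Q_{o,U}\ip{\vv_o}{\Y}\big]\le e^{\epsilon/q}\sum_o\bar Q_o\norm{\vv_o}\le e^{\epsilon/q}\sqrt S .
\]
Now apply Proposition~\ref{prop:dual}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:codebook}]
Let $q=2/\theta$. We first find a factorization with inner dimension $m\le(b+1)^2$ and cost $\kappa\le e^{1/(2k)}\pi_q(\W_i)$. For $\theta=0$, take $\A=\mathbf I$.

Otherwise, work in an orthonormal basis of the column span. By Propositions~\ref{prop:basic} and~\ref{prop:dual}, some optimal factorization has inner dimension $b^2+b+1$ and $O(b^3)$ entries, each of magnitude at most $\sqrt b$. Enumerate all pairs $(\R,\A)$ of this shape on a grid of mesh $(kb)^{-C}$. Make each pair exact by adding the residual, factored as $(\W_i-\R\A)\mathbf I$, as in the proof of the triangle inequality. This adds at most $b$ to the inner dimension. For a large enough absolute constant $C$, the best candidate has cost at most $\pi_q(\W_i)+1/(2k)$. This suffices because $\pi_q(\W_i)\ge1$.

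Scale so that $\max_u\norm{\va_u}_{q'}=1$. If $\theta=1$, put $G_i(1)=2\log\kappa$ and $\R_i=\R/\kappa$.

If $\theta<1$, there is a distribution $\nu_0$ with $\norm{\vr_o}\le\kappa\,\nu_0(o)^{\theta/2}$. Indeed, take $\nu_0(o)=\norm{\vr_o}^q/\kappa^q$, or the uniform distribution when $\theta=0$. Put $\nu(o)=(k\nu_0(o)+1/m)/(k+1)$. Then $\nu(o)\ge(2kb)^{-3}$ and $\norm{\vr_o}\le\kappa e^{1/(2k)}\nu(o)^{\theta/2}$. Choose distributions $P_u$ with $P_u(o)\ge|A_{o,u}|^{q'}$, and set
\[
G_i(\theta)=2\log\kappa+1/k,\qquad\vv_o=\vr_o/\norm{\vr_o},\qquad f_u(o)=e^{-G_i(\theta)/2}A_{o,u}\norm{\vr_o},
\]
with $\vv_o=0$ if $\vr_o=0$. The claims follow from $1/q'=1-\theta/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pool}]
For an empty product take $\T=\beta=1$. Suppose there are $t\ge1$ factors, and let $H=10k$. For each factor $i$ and coordinate $o$, draw an independent $H\times H$ matrix $\mathbf C_{i,o}$ with independent $N(0,1/H)$ entries. Put $\mathbf C_i(\va)=\sum_oa_o\mathbf C_{i,o}$, and define $\T$ by
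\[
\ip{\T}{\va_1\otimes\dots\otimes\va_t}=\sqrt H\;\mathbf e_1^T\mathbf C_t(\va_t)\cdots\mathbf C_1(\va_1)\mathbf e_1 .
\]
This can be evaluated in polynomial time. We have $\E[\mathbf C_i(\va)^T\mathbf B\,\mathbf C_i(\va')]=\ip{\va}{\va'}\,\mathrm{tr}[\mathbf B]\,\mathbf I/H$ for any fixed $\mathbf B$. Applying this to $i=t,\dots,1$ gives $\E[\T\T^T]=\mathbf I$.

Let the $\va_i$ be unit vectors, and extend each to an orthonormal basis. If $\va_i'\perp\va_i$, then $\mathbf C_i(\va_i')$ has mean zero and is independent of $\mathbf C_i(\va_i)$ and of the other factors. So $\E[\sign\ip{\T}{\va}\,\T]$ is orthogonal to every product basis vector other than $\va$. Its coefficient on $\va$ is
\[
\beta=\E|\ip{\T}{\va}|=\sqrt{2/\pi}\,(\E\xi)^{t-1},
\]
where $\xi$ is the norm of an $N(0,\mathbf I/H)$ vector in $\mathbb R^H$. H\"older's inequality gives $(\E\xi)^2\ge(\E\xi^2)^3/\E\xi^4=(1+2/H)^{-1}$. Hence $\beta^2\ge(2/\pi)e^{-1/5}>1/2$.
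\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:encoder}]
Fix $u$. Index the phases by $s=1,\dots,J$. Let $\theta_s,I_s,\ell_s$ be the values at the end of phase $s$, and let $D_s$ be the value of $D$ at its start. Put
\[
X_s=\log\max\{1,\ell_s\},\qquad E_s=|I_s|E/k,\qquad\Delta_s=X_s-E_s .
\]
Then $D_1=0$, $D_{s+1}=\max\{0,D_s+\Delta_s\}$ and $\sum_sE_s=E$. Let $\nu_s$ and $f_s$ be the products of $\nu(o_i)$ and of $f_{u_i}(o_i)$ over the phase. In a phase with $\theta_s=1$ we have $\nu_s=f_s=\ell_s=1$.

\emph{Unbiasedness.} Given $u$, the mode of each attribute is determined by the earlier symbols. So the outcomes $(\omega,(o_i))$ are the leaves of a tree of depth $k$. A node has one child per symbol if its mode is below $1$, and a single child otherwise. A phase produces a given complete string of symbols with probability $\nu_s\ell_s$ on heads and $\nu_s$ on tails. Hence a leaf has probability
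\begin{equation}\label{eq:leaf}
\prod_s\nu_s(1+\ell_s)/2>0 .
\end{equation}
At the end of the loop, $c$ equals $\prod_sf_s$ divided by this probability.

Label an edge for attribute $i$ by $e^{G_i(\omega_i)/2}f_{u_i}(o_i)\vv_{o_i}$ if $\omega_i<1$, and by $\w_{i,u_i}$ if $\omega_i=1$. Averaging over $\T$ by Proposition~\ref{prop:pool}, we find that $\E[c\,\vv(\tau)]$ is the sum over leaves of the tensor product of the labels on the path. The labels leaving any node for attribute $i$ add up to $\w_{i,u_i}$. Summing from the leaves upward gives $\w_u$.

\emph{Spending.} One attribute raises $\log\ell$ by at most $3\Lambda\le h$, and raises the allowance by $E/k\le h$. By the stopping rule, $0\le X_s,E_s\le2h$, so $|\Delta_s|\le2h$. If $D_s\ge Mh$, then $\theta_s=1$ and $X_s=0$, so $D$ does not increase. Thus $D_s\le(M+2)h$ for all $s\le J+1$, and
\begin{equation}\label{eq:spend}
\sum_sX_s\le E+D_{J+1}\le E+3E/M,\qquad\sum_s|\Delta_s|\le\sum_s(X_s+E_s)\le5E .
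\end{equation}
Every phase except possibly the last has $X_s+E_s\ge h$. Therefore $J\le5M^2+1\le6M^2$.

\emph{Density.} The sequence $\omega$ consists of at most $6M^2$ constant runs. Its reference probability is therefore at least $((M+1)(k+1))^{-6M^2}\ge e^{-12M^3\Lambda}$. Given $\omega$, the reference probability of the symbols is $\prod_s\nu_s$, and $\T$ has the same law under both distributions. Since $(1+\ell_s)/2\le e^{X_s}$, the second claim follows from \eqref{eq:leaf} and \eqref{eq:spend}.

\emph{Weight.} Proposition~\ref{prop:codebook} gives $|f_s|\le\nu_s\ell_s^{1-\theta_s/2}$. So phase $s$ multiplies $|c|$ by at most
\[
\frac{2\ell_s^{1-\theta_s/2}}{1+\ell_s}\le2e^{-\theta_sX_s/2}.
\]
Using $\norm{\va}/\beta\le\sqrt2$, and then \eqref{eq:steinitz} and $J\le6M^2$, we obtain
\begin{align*}
\log c^2&\le\log2+J\log4+\sum_s\Big(\sum_{i\in I_s}G_i(\theta_s)-\theta_sX_s\Big)\\
&\le82M^3\Lambda+\sum_s\frac{|I_s|}k\big[G(\theta_s)-\theta_sE\big]-\sum_s\theta_s\Delta_s .
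\end{align*}
The middle term is an average, so it is at most $\max_{\theta\in\Theta}[G(\theta)-\theta E]$.

It remains to bound the last term. Summing $D_{s+1}^2\le D_s^2+2D_s\Delta_s+\Delta_s^2$ gives
\[
-\sum_sD_s\Delta_s\le\frac12\sum_s\Delta_s^2\le h\sum_s|\Delta_s| .
\]
Since $0\le D_s\le(M+2)h$, we have $|\theta_s-D_s/(Mh)|\le2/M$. Together with \eqref{eq:spend}, this yields
\[
-\sum_s\theta_s\Delta_s\le\frac3M\sum_s|\Delta_s|\le\frac{15E}M .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The product formula and the lower bound are Proposition~\ref{prop:mult} and Theorem~\ref{thm:lower}. For the upper bound, normalize as in Section~\ref{sec:mechanism}. We have $\Psi_\epsilon=1$ for all $\epsilon\ge k\log b$, and a mechanism remains private when the budget grows. So we may assume $\epsilon\le k\log(2b)\le k\Lambda$. Let $M=\lfloor(\epsilon/\Lambda)^{1/4}\rfloor$.

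Suppose first that $M<40$. Put every attribute in the pool. The user reports $\T$ and a sign $\zeta$ with mean $\tanh(1/2)\norm{\va}\sign\ip{\T}{\va}$, which is $1$-LDP. The estimate $\coth(1/2)\beta^{-1}e^{G(1)/2}\zeta\,(\bigotimes_i\R_i)\T$ is unbiased. Its second moment is at most
\[
2\coth^2(1/2)\,e^2\,\pi_2(\W)^2\le e^{\epsilon+5}\Psi_\epsilon .
\]
In this case $\epsilon+5\le45\,\epsilon^{3/4}\Lambda^{1/4}$, as required.

Now suppose $M\ge40$, and let $E=(1-20/M)\epsilon$. Then $M^3\Lambda\le\epsilon/M$ and $h\ge M^2\Lambda/2\ge3\Lambda$, so Theorem~\ref{thm:encoder} applies. Consider the mechanism of Definition~\ref{def:mech}. With respect to a reference message and a uniform sign, the density of a report lies in $[\frac12,\frac12+e^L]$ for every type. The privacy loss is therefore at most
\[
\log(1+2e^L)\le L+2\le E+17\epsilon/M\le\epsilon .
\]
The reference branch has mean zero, so the decoded report has mean $\E[c\,\vv(\tau)]=\w_u$. In both branches $\E\norm{\vv(\tau)}^2\le1$, because $\E[\T\T^T]=\mathbf I$ and $\norm{\R_i}_F=1$. So the error is at most $4\sigma^2$.

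Finally, $G(\theta)-\theta E\le\log\Psi_\epsilon+2+20\epsilon/M$ for every mode. Thus
\[
\log(4\sigma^2)\le\log\Psi_\epsilon+4+(20+15+82)\frac\epsilon M\le\log\Psi_\epsilon+\frac{121\epsilon}M .
\]
Since $M\ge\frac{40}{41}(\epsilon/\Lambda)^{1/4}$, the last term is at most $125\,\epsilon^{3/4}\Lambda^{1/4}$.

For the running time, there are at most $k(k+1)$ codebooks. Algorithm~\ref{alg:encode} makes one pass over the attributes. A coordinate of $\vv(\tau)$ is a product of codebook entries and one inner product of $\T$ with a product vector.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Write $r=\pi_\infty(\W)$. Fix $q<\infty$ and a certificate of value $\kappa>r$. Put $\bar\Y=\Y-\E\Y$. The certificate condition gives $\norm{\E\Y}\le1$, so $\E\ip{\bar\Y}{\w_U}\ge\kappa-r$.

Fix $\eta\in(0,1)$. For $\z$ in a small cube around the origin, $1+\ip{\z}{\bar\Y}\ge1-\eta$ always holds. Let $\E_\z$ denote expectation after tilting the law of $(U,\Y)$ by this density. Draw the users' pairs $(U_j,\Y_j)$ independently from the tilted law. The function $\psi(\z)=\E_\z\w_U$ has divergence $\E\ip{\bar\Y}{\w_U}$.

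The probability of a transcript $\tau$ has the form $g_0(\tau)\prod_jg_{j,\tau}(u_j)$. For a possible transcript, privacy implies that the values of $g_{j,\tau}$ are within a factor $e^\epsilon$ of each other. Scale it so that $\E g_{j,\tau}(U)=1$. Its $L_{q'}$ norm is then at most $e^{\epsilon/q}$. The score of the transcript is $\sum_j\mathbf s_j$, where
\[
\mathbf s_j=\E_\z\Big[\frac{\bar\Y_j}{1+\ip{\z}{\bar\Y_j}}\,\Big|\,\tau\Big]=\frac{\E[(g_{j,\tau}(U)-1)\Y]}{\E_\z\,g_{j,\tau}(U)} .
\]
H\"older's inequality gives $\norm{\mathbf s_j}\le2e^{\epsilon/q}/(1-\eta)$. The users are independent given $\tau$. So for $j\ne j'$, $\E_\z\ip{\mathbf s_j}{\mathbf s_{j'}}$ equals the expected inner product of the two users' own scores, which is zero. The Fisher information matrix $\mathcal I(\z)$ therefore has trace at most $4Ne^{2\epsilon/q}/(1-\eta)^2$.

Give $\z$ a smooth prior density that vanishes on the boundary of the cube and whose Fisher information has finite trace $I_0$. The van Trees inequality \cite{gl} states that every estimator satisfies
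\[
\E\norm{\hat\psi-\psi(\z)}^2\ge\frac{(\E\,\mathrm{div}\,\psi)^2}{\E\,\mathrm{tr}[\mathcal I(\z)]+I_0}.
\]
Apply this to the protocol's output divided by $N$, and use $\E\norm{\W\x/N-\psi(\z)}^2\le r^2/N$. Letting $N\to\infty$ and then $\eta\to0$, we find that $\mathcal R=\liminf_N\mathcal R_N$ satisfies
\[
\sqrt{\mathcal R}+r\ge\tfrac12e^{-\epsilon/q}(\kappa-r).
\]
Hence $e^{-\epsilon/q}\pi_q(\W)\le2\sqrt{\mathcal R}+3r$. This is also true when $\pi_q(\W)=r$, which covers $q=\infty$. The Cauchy--Schwarz inequality now gives $\Psi_\epsilon\le13(\mathcal R+r^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:constant}]
The lower bound is Theorem~\ref{thm:lower}. The program defining $\X_i$ arises from $\X=\A^T\A$ and the best left factor $\R=\W_i\A^\dagger$, so its value is $\pi_2(\W_i)^2$. Its optimality conditions say that $\X_i^{-1}\W_i^T\W_i\X_i^{-1}$ is the diagonal matrix of Lagrange multipliers. This matrix is positive definite, so every multiplier is positive and $\X_i$ has unit diagonal. Multiplying by $\X_i$ and taking the trace shows that the multipliers sum to $\pi_2(\W_i)^2$. This justifies the definition of $\mu_i$.

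Let $\X=\bigotimes_i\X_i$, $\mu=\bigotimes_i\mu_i$ and $\Z=\W\X^{-1}$. Then $\Z^T\Z=\pi_2(\W)^2\,\mathrm{Diag}(\mu)$. With $t_i=\lambda_{\min}(\X_i)$, write $\X_i=t_i\mathbf I+(1-t_i)\X_i'$, where $\X_i'$ is the Gram matrix of unit vectors $\va_{i,u}$.

Let $B=\lceil e^\epsilon/2\rceil$. The user draws and reports the following objects, none of which depends on the data:
\begin{itemize}
\itemsep0em
\item a set $I$ containing each attribute $i$ independently with probability $t_i$;
\item for each $i\in I$, independent uniformly random functions $g_i$ into $\mathbb Z_B$ and $s_i$ into $\{\pm1\}$;
\item a tensor $\T$ from Proposition~\ref{prop:pool} for the attributes outside $I$.
\end{itemize}
Put $g(u)=\sum_{i\in I}g_i(u_i)$, $s(u)=\prod_{i\in I}s_i(u_i)$ and $\va_u=\bigotimes_{i\notin I}\va_{i,u_i}$. With probability $\eta=(e^\epsilon-1)/(e^\epsilon+2B-1)$, the user also reports
\[
(j,\zeta)=\big(g(u),\ s(u)\sign\ip{\T}{\va_u}\big).
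\]
Otherwise $(j,\zeta)$ is uniform. This is randomized response on $2B$ symbols, so it is $\epsilon$-LDP. Since $\epsilon\ge1$, we have $\eta\ge1/4$.

The analyst decodes the report as $\Z\y$, where
\[
y_{u'}=(\eta\beta)^{-1}\,\mathbf 1\{g(u')=j\}\,\zeta\,s(u')\,\ip{\T}{\va_{u'}} .
\]
Given $I$, the mean of $y_{u'}$ is $\mathbf 1\{u'_I=u_I\}\ip{\va_u}{\va_{u'}}$. Its average over $I$ is the entry $(u',u)$ of $\X$. So $\E[\Z\y]=\w_u$.

Given $I$, the event $g(u')=j$ is independent of $\T$ and has probability at most $1/B+\mathbf 1\{u'_I=u_I\}$. Therefore
\[
\E\norm{\Z\y}^2=\pi_2(\W)^2\sum_{u'}\mu(u')\,\E y_{u'}^2\le32\,\pi_2(\W)^2\Big(\frac1B+\prod_i\big(1-t_i+t_i\mu_i(u_i)\big)\Big).
\]
The product is at most $\prod_i(1-\delta_i)\le e^{-\epsilon}$, and $1/B\le2e^{-\epsilon}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dway}]
Up to the order of rows, $\W_0[t]^{\otimes k}$ stacks the matrices $t^d\W^{k,d}$. Propositions~\ref{prop:basic} and~\ref{prop:mult} give
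\begin{equation}\label{eq:graded}
\max_d\,t^d\pi_q(\W^{k,d})\le\pi_q(\W_0[t])^k\le(k+1)\max_d\,t^d\pi_q(\W^{k,d}).
\end{equation}

For the upper bound, divide the attributes into at most $\lceil\sqrt k\rceil$ groups of size at most $\lceil\sqrt k\rceil$. Classify the queries by how many attributes they use in each group. This splits $\W^{k,\alpha k}$ into $e^{O(\sqrt k\log k)}$ blocks. Each block is a product workload whose attributes are the groups. For it, $\Lambda=O(\sqrt k)$, so Theorem~\ref{thm:main} loses a factor $e^{O(k^{7/8})}$. By \eqref{eq:graded}, each block has $\pi_q$ at most $t^{-\alpha k}\pi_q(\W_0[t])^k$, for all $q$ and $t$. Now apply \eqref{eq:stack}.

For the lower bound, fix $q$. The rows of $\W^{k,d}\otimes\W^{k',d'}$ are among those of $\W^{k+k',d+d'}$. So $\log\pi_q(\W^{k,d})$ is superadditive in $(k,d)$. For rational $a\in[0,1]$, Fekete's lemma shows that $\frac1k\log\pi_q(\W^{k,ak})$ converges to its supremum $g(a)$, over those $k$ for which $ak$ is an integer. The function $g$ is finite by \eqref{eq:graded} and concave by superadditivity.

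Since $\alpha$ is an interior point, there is a $t>0$ such that $g(a)+a\log t$ is largest at $a=\alpha$. Letting $k\to\infty$ in the second inequality of \eqref{eq:graded} gives $g(\alpha)\ge\log\pi_q(\W_0[t])-\alpha\log t$. Theorem~\ref{thm:lower} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:binary}]
The case $q=\infty$ is immediate, so let $q<\infty$. Isometries of the column span and sign changes of columns preserve $\pi_q$. We may thus take $\w_u=(\lambda_1,u\lambda_2)/\sqrt2$ for $u=\pm1$. Let $\xi$ be a uniform sign, and put $\phi(t)=(\E|1+\sqrt t\,\xi|^{q'})^{2/q'}$. The identity
\[
(\lambda_1,u\lambda_2)=\E\big[(1+su\xi)\,(\lambda_1,\xi\lambda_2/s)\big]
\]
gives a factorization with squared cost $\frac12(\lambda_1^2+\lambda_2^2/s^2)\phi(s^2)$. This is the upper bound.

For $r\in[0,1]$, let $\kappa_r^2=\min_{t\in[0,1]}\phi(t)/(1+r^2t)$. Let $U$ be a uniform sign and $\Y=\kappa_r(1,rU)$. By duality of $L_q$ and $L_{q'}$, this is a certificate if
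\[
\kappa_r^2(g_0^2+r^2g_1^2)\le\big(\E|g_0+g_1U|^{q'}\big)^{2/q'}\qquad\text{for all reals }g_0,g_1 .
\]
For $|g_1|\le|g_0|$ this follows from the definition of $\kappa_r$. Otherwise, swapping $g_0$ and $g_1$ preserves the right side and does not decrease the left. Hence
\[
2\pi_q(\W_0)^2\ge\max_{r\in[0,1]}\min_{t\in[0,1]}F(r,t),\qquad F(r,t)=\frac{(\lambda_1+r\lambda_2)^2\phi(t)}{1+r^2t}.
\]
The series $\phi(t)^{q'/2}=\sum_j\binom{q'}{2j}t^j$ has nonnegative coefficients, and $2/q'\ge1$. So $\phi$ is convex, and $F$ is quasi-convex in $t$. As a function of $r$, $\sqrt F$ is a positive affine function divided by a positive convex one, so $F$ is quasi-concave in $r$. By Sion's minimax theorem \cite{sion}, we may exchange the maximum and the minimum.

Let $t_0=\lambda_2/\lambda_1$. For $t\ge t_0$, the choice $r=t_0/t$ gives $F(r,t)=(\lambda_1^2+\lambda_2^2/t)\phi(t)$. For $t<t_0$ we have $F(1,t)\ge F(1,t_0)$. Indeed, $F(1,\cdot)$ is quasi-convex, and it is smallest at $t=1$ because a point mass minimizes the ratio of the $L_{q'}$ norm to the $L_2$ norm. In both cases $\max_rF(r,t)$ is at least twice the claimed value.
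\end{proof}

\end{document}
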